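# How Many Multi-Head Layers Does In-Context Learning Need? Sharp Rates for Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained on in-context sparse linear regression use many heads in their first layer and essentially one head afterwards. Chen, Zhao and Zou (2024) explained this by a preprocess-then-optimize algorithm and bounded its excess risk. However, for an $s$-sparse target with isotropic features in dimension $d$, their guarantee needs more than $d^{2/3}$ examples, and their lower bound covers only three classical estimators. We first sharpen their main theorem for the same algorithm, improving the rate in the context length $n$ from $n^{-1/2}$ to $n^{-1}$. In the isotropic case with unit noise and $n\le d$, the risk is $O(s/n)+\tilde O(s^2d^2/n^4)$, and the second term is sharp up to logarithms. We then show that $O(\log\log d)$ multi-head layers give the oracle rate $O(s/n)$ as soon as $n\gtrsim s\log d$. Finally, we prove that such layers are necessary. An attention-only transformer with $k$ unrestricted linear attention layers needs $d^{\Omega(9^{-k})}$ examples, at any width, even if it also has $d^{\Omega(1)}$ finite-precision heads arranged in any number of layers. For very sparse targets, the number of multi-head layers needed is therefore of order $\log(\log d/\log n)$.

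## 1 Introduction

A transformer can solve a regression problem from examples placed in its prompt, with no change to its weights (Garg et al., 2022). One explanation is that attention layers run an optimization algorithm on these examples. For instance, a single linear attention head can perform a step of gradient descent (GD) (von Oswald et al., 2023; Ahn et al., 2023). This explanation gives no role to multiple heads.

Chen, Zhao and Zou (2024), abbreviated CZZ below, found such a role in sparse regression. Guided by experiments on trained models, they proposed that a multi-head first layer rescales each feature by its empirical correlation with the label, and that $t$ single-head layers then run GD. Their main result (Theorem 6.1 of the arXiv version) gives a risk bound of order $n^{-1/2}$. For isotropic features and nonzero coefficients of equal size, their Theorem 6.3 gives $\tilde O(\sigma^2(s/n+s^2d/n^2))$ when $n\gtrsim t^2s^3d^{2/3}$. It compares this with ridge regression, least squares and plain GD.

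Sparse regression is statistically possible with about $s\log d$ examples, so a polynomial gap remains. The gap could come from the analysis, from the algorithm, or from the architecture. Moreover, a lower bound for three estimators does not exclude a deep single-head transformer that does something else.

We resolve these questions in the model of CZZ. Our contributions are as follows.

- We prove a sharper risk bound for their algorithm and for its version with $k$ preprocessing layers (Theorem 5.1). The leading term is the oracle rate, that is, the risk of least squares on the true support. The sample size condition no longer involves $t$ and is logarithmic in $d$.
- In the isotropic case we show that the remaining term is sharp up to logarithms (Theorem 5.2). One preprocessing layer starts to learn at $n\approx\sqrt{sd}$, and $k$ layers at $n\approx s(d/s)^{1/2^k}$.
- We give a preprocessing scheme in the same architecture that attains the oracle rate at $n\gtrsim s\log d$ (Theorem 5.3).
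- We prove a lower bound that holds for all choices of weights (Theorem 5.4). It determines the number of multi-head layers needed, up to a constant factor (Corollary 5.5).

The table shows the isotropic case with $\sigma=1$, $s\le n\le d$ and constant failure probability.

| Result | Multi-head layers | Context length | Excess risk |
|---|---|---|---|
| CZZ | $1$ | $n\gtrsim t^2s^3d^{2/3}$ | $\tilde O(s/n+s^2d/n^2)$ |
| Theorem 5.2, same algorithm | $1$ | $n\gtrsim s\log d$ | $O(s/n)+\tilde O(s^2d^2/n^4)$ |
| Theorem 5.3 | $O(\log\log d)$ | $n\gtrsim s\log d$ | $O(s/n)$ |
| Theorem 5.4, all weights | $k$ | $n\le d^{c/9^k}$ | at least $1-1/n$ |

## 2 Additional Related Work

**In-context sparse regression.** Bai et al. (2023) implement the Lasso and obtain risk $O(\sigma^2s\log d/n)$, with depth $\tilde O(1+d/n)$ at constant signal-to-noise ratio. Liu et al. (2025) obtain linear convergence in the depth for noiseless data when $n\gtrsim s^2\log d$. Both use ReLU MLPs to threshold the coordinates. Our constructions use linear attention alone, and allow noise, logarithmic depth and $n\asymp s\log d$ at the same time. Selecting features by marginal correlation is classical (Fan and Lv, 2008), and rescaling by it is a form of the feature priming of Warmuth and Amid (2023). That many weak features act like a ridge penalty is familiar from Bartlett et al. (2020).

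**Lower bounds for attention.** Tesfaye et al. (2026) and Rajaraman et al. (2026) prove width-independent lower bounds on the number of heads, for one layer and discrete tasks. Communication complexity has been applied to transformers by Sanford et al. (2023) and Chen, Peng and Wu (2024), whose bounds restrict the embedding dimension. To our knowledge, Theorem 5.4 is the first head lower bound for in-context regression that allows arbitrary width and many layers. Its proof uses the simulation of polynomial threshold tests by multiparty protocols (Nisan, 1993; Beame et al., 2007) and the disjointness bound of Sherstov (2014). The new step is a low-degree embedding of disjointness into Gaussian regression data.

## 3 Preliminaries

**Sparse Linear Regression.** Let $x\sim\mathsf N(0,\Sigma)$ with $\Sigma=\mathrm{diag}(\Sigma_1,\dots,\Sigma_d)$ and $0<\Sigma_j\le1$. The label is $\langle w^\star,x\rangle$ plus independent $\mathsf N(0,\sigma^2)$ noise. Let $S$ be the support of $w^\star$, $s=|S|\ge1$, and $T=[d]\setminus S$. Put
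$$r_j=\Sigma_jw_j^\star,\qquad R=\mathrm{diag}(r_j),\qquad \nu^2=\|\Sigma^{1/2}w^\star\|^2+\sigma^2 .$$
The $n$ independent examples form $X\in\mathbb R^{n\times d}$, with columns $X_j$, and $y=Xw^\star+\xi$. The excess risk of $w$ is $\mathcal E(w)=\|\Sigma^{1/2}(w-w^\star)\|^2$.

In the *isotropic model*, $\Sigma=I$, the set $S$ is uniformly random, and the nonzero coefficients are independent and uniform on $\{\pm1/\sqrt s\}$. Then $\nu^2=1+\sigma^2$ and $\mathcal E(0)=1$.

**Linear Attention-only Transformers.** The input $E\in\mathbb R^{(d+1)\times(n+1)}$ has columns $(x_i,y_i)$ for $i\le n$ and $(x_{n+1},0)$. After a linear embedding into dimension $d_{\mathsf{hid}}$, a layer with $h$ heads computes
$$H\mapsto W_1\big(H+\mathsf{Concat}[\{V_iMK_i^\top Q_i\}_{i=1}^h]\big).\tag{1}$$
Here $V_i=W_{V_i}H$, $K_i=W_{K_i}H$ and $Q_i=W_{Q_i}H$ have $d_{\mathsf{hid}}/h$ rows, and $M=\mathrm{diag}(I_n,0)$. The prediction $\hat y_{n+1}$ is a linear function of the last column. We write $\mathcal E_{\mathsf{ICL}}=\mathbb E(\hat y_{n+1}-y_{n+1})^2-\sigma^2$, where the expectation is over the query and its label only.

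**Notations.** The norm $\|\cdot\|$ is the Euclidean or operator norm. Positive constants $C,c$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, are absolute unless stated otherwise. The symbol $\tilde O$ hides logarithmic factors. We assume $d\ge2$. For $\delta\in(0,1/2)$, let
$$\ell=\log(2d/\delta),\qquad \rho=C_0\nu\sqrt{\ell/n},\qquad \mathcal E_{\mathsf{or}}=\frac{\sigma^2(s+\log(1/\delta))}{n},$$
where $C_0$ is the constant of Lemma B.1. Thus $\rho$ is the error of an empirical correlation, and $\mathcal E_{\mathsf{or}}$ is the oracle rate.

## 4 A Mechanism with Several Preprocessing Layers

### 4.1 Repeated Preprocessing of the Examples

The first layer of CZZ multiplies feature $j$ by $\hat r_j=\langle X_j,y\rangle/n$. This makes each irrelevant feature small, but their total effect can still be large. We reduce it by repeating the operation.

> **Algorithm 1 (Repeated preprocessing).** Let $e_j$ be the $j$-th row of $E$, and initialize $z_j=e_j$ for $j\in[d]$. In each round, compute $u_j=\frac1n\sum_{i\le n}z_{ji}y_i$ and apply one of these updates to all $j$:
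> - a *$(c_1,c_2)$-round* sets $z_j\leftarrow(c_1+c_2u_j)z_j$;
> - a *readout round* sets $z_j\leftarrow u_je_j$.
>
> The output has the form $z_j=a_je_j$. We call $A=\mathrm{diag}(a_j)$ the *gate*.

Initially $u_j=\hat r_j$, and a $(c_1,c_2)$-round maps $u_j$ to $c_1u_j+c_2u_j^2$. We use two schedules.

- The **power gate** uses $k$ rounds of type $(0,1)$. It gives $a_j=\hat r_j^{\,p}$ with $p=2^k-1$. The case $k=1$ is the algorithm of CZZ.
- The **saturating gate** has parameters $B,k_1,k_2$. It uses one round $(0,1/(4B^2))$, then $k_1$ rounds $(2,-1)$, then $k_2$ pairs of rounds $(0,1),(2,-1)$, and then a readout. Alternating $u^2$ with $2u-u^2$ is the amplification device of Valiant (1984).

**Proposition 4.1.** *With $d_{\mathsf{hid}}=4d$, each round of Algorithm 1 is implemented by one layer (1) with $d$ heads.*

### 4.2 Optimizing Over the Gated Examples

Run $t$ steps of GD from zero, with step size $\eta>0$, on $\frac1{2n}\|y-XA\tilde w\|^2$. The resulting predictor in the original coordinates is $\hat w_t=A\tilde w_t$. The next statement is the standard construction that CZZ also use.

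**Proposition 4.2.** *After Algorithm 1, $t$ single-head layers produce $\hat y_{n+1}=\langle\hat w_t,x_{n+1}\rangle$. Hence $\mathcal E_{\mathsf{ICL}}=\mathcal E(\hat w_t)$.*

Both propositions are proved in Appendix A.

## 5 Excess Risk and the Number of Multi-Head Layers

Theorems 5.1 to 5.4 are proved in Appendices B to E, respectively. We begin with general diagonal covariance.

**Theorem 5.1.** *Use the power gate with $k\ge1$ rounds. Suppose $\min_{j\in S}|r_j|\ge\beta$ and $n\ge64C_0^2\nu^2\ell/\beta^2$. Define*
$$\lambda_-=\tfrac12\min_{j\in S}\Sigma_j(|r_j|-\rho)^{2p},\quad \lambda_+=2\max_{j\in S}\Sigma_j(|r_j|+\rho)^{2p},\quad \epsilon=C_0\rho^{2p}\Big(1+\frac{\operatorname{tr}\Sigma^{p+1}}n\Big).$$
*With probability at least $1-\delta$, for all $t\ge1$ and $\eta\le1/(\lambda_++\epsilon)$,*
$$\mathcal E(\hat w_t)\lesssim\mathcal E_{\mathsf{or}}+\nu^2e^{-2\eta t\lambda_-}+\nu^2(\eta t\epsilon)^2.\tag{2}$$
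*In particular, if $\epsilon/\lambda_-\le\Lambda\le1/2$, then $\eta=1/(2\lambda_+)$ and $t=\lceil2(\lambda_+/\lambda_-)\log(1/\Lambda)\rceil$ give*
$$\mathcal E(\hat w_t)\lesssim\mathcal E_{\mathsf{or}}+\nu^2\Lambda^2\log^2(1/\Lambda).\tag{3}$$
*For $k=1$, on the same event and for all $t,\eta$ as in (2), we also have*
$$\mathcal E(\hat w_t)\lesssim\frac{\|w^\star\|^2}{\beta^2\eta t}+\eta t\,\frac{\sigma^2\operatorname{tr}(R\Sigma R)\,\ell}n+\nu^2(\eta t\epsilon)^2.\tag{4}$$

For comparison, the main theorem of CZZ gives $\beta^{-1}\sqrt V\log t$ at $\eta t\asymp1/(\beta\sqrt V)$, where
$$V=\sigma^2\operatorname{tr}(R\Sigma R)\,\ell/n+\sigma^2s\operatorname{tr}(\Sigma)\,\ell^2/n^2.$$
Suppose $\|\Sigma\|=1$, $\|w^\star\|,\sigma\lesssim1$ and $\eta\le c$. Their sample size condition implies $n\gtrsim t^2\ell\,(\operatorname{tr}\Sigma)^{2/3}/\beta^2$, so $\epsilon\lesssim t^{-2}$. The last term of (4) is then absorbed by $1/(\beta^2\eta t)$, and (4) recovers their bound without the factor $\log t$.

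The improvement in rate comes from (3). For fixed $w^\star$, $\Sigma$ and $\sigma$, the same algorithm reaches $O(\mathcal E_{\mathsf{or}})+\tilde O(n^{-2})$ after $O(\log n)$ steps.

We next show that the second term in (3) reflects the true behavior of the algorithm.

**Theorem 5.2.** *Consider the isotropic model and the power gate. Fix $k\ge1$ and let constants depend on $k$. Suppose $n\ge C\nu^2s\ell$, and put*
$$\Lambda_k=\Big(1+\frac dn\Big)\Big(\frac{\nu^2s}n\Big)^{p},\qquad p=2^k-1.$$

*(a) There are $\eta$ and $0\le t\lesssim\log n$ such that, with probability at least $1-\delta$,*
$$\mathcal E(\hat w_t)\lesssim\mathcal E_{\mathsf{or}}+\min\{1,\ \nu^2\Lambda_k^2\,\ell^{2p}\log^2n\}.$$

*(b) Suppose also that $d\ge Cn\log^{2p}d$. With probability at least $0.9$, for all $t\ge0$ and all $\eta\le n/\|XA\|^2$,*
$$\mathcal E(\hat w_t)+\sigma^2s/n\gtrsim\min\{1,\Lambda_k^2\}.$$

Take $k=1$ and $\sigma=1$. Up to logarithms, the algorithm of CZZ becomes consistent at $n\approx\sqrt{sd}$ and reaches the oracle rate at $n\approx s^{1/3}d^{2/3}$. Neither threshold can be lowered by tuning $t$ or these step sizes. Note that the lower bound does not vanish with $\sigma$. For these step sizes, a bound proportional to $\sigma^2$, as in Theorem 6.3 of CZZ, therefore cannot hold for arbitrarily small noise.

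The saturating gate removes the polynomial dependence on $d$ and keeps GD well conditioned.

**Theorem 5.3.** *The saturating gate, followed by GD, has the following guarantees. Each holds with probability at least $1-\delta$.*

*(a) Suppose $\beta\le|r_j|\le B$ and $\Sigma_j\ge1/\kappa$ for $j\in S$, and $n\ge64C_0^2\nu^2\ell/\beta^2$. Let $\Lambda\in(0,1/2]$. Then $O(\log(2B/\beta)+\log\log(8\kappa d/\Lambda))$ multi-head layers and $O(\kappa\log(1/\Lambda))$ single-head layers give*
$$\mathcal E(\hat w_t)\lesssim\mathcal E_{\mathsf{or}}+\nu^2\Lambda.$$
*The weights depend only on $n,d,\beta,B,\kappa,\Lambda$.*

*(b) Suppose only that $\Sigma=I$, $\|w^\star\|\le1$ and $n\ge C(1+\sigma^2)s\ell$. Then $O(\log n+\log\log(8d))$ layers in total give*
$$\mathcal E(\hat w_t)\lesssim(1+\sigma^2)s\ell/n.$$
*The weights depend only on $n,d,\sigma,\delta$.*

In the isotropic model with $\sigma=1$ and $n\le d$, take $\Lambda=1/n$ in (a). Then $O(\log\log d)$ multi-head layers give risk $O(s/n)$ once $n\gtrsim s\log d$. For $s\le d^{0.99}$, the usual Fano argument shows that no method works with a context of smaller order (see Raskutti et al., 2011). Part (b) needs no minimum signal strength. For $\sigma\asymp1$, it attains the rate of Bai et al. (2023) with logarithmic depth in place of $\tilde O(1+d/n)$, and with no MLP.

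It remains to ask whether other weights could do without the multi-head layers. A *$b$-bit head* replaces $V_iMK_i^\top Q_i$ in (1) by
$$V_i\,\Psi_i\big(\mathsf{rd}_i(K_i^\top Q_i)\big).$$
Here $\mathsf{rd}_i$ is any nondecreasing function with at most $2^b$ values, applied entrywise, and $\Psi_i$ is any map on $(n+1)\times(n+1)$ matrices. This covers linear, ReLU and softmax attention, with any mask, when the scores are stored in $b$ bits.

Let $\mathcal T(k,m,b)$ be the class of transformers made of the following layers, in any order:

- at most $k$ exact layers (1), each with any number of heads;
- any number of layers of $b$-bit heads, with at most $m$ such heads in total.

The hidden dimension is unrestricted. Weights and hidden states are arbitrary real numbers.

**Theorem 5.4.** *There is an absolute constant $c>0$ with the following property. Consider the isotropic model, and suppose*
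$$\max\{2,s,1+\sigma^2\}\le n\le d^{\,c/9^k},\qquad mb\le d^{1/5},\qquad k\ge0.$$
*Then every transformer in $\mathcal T(k,m,b)$ has $\mathcal E_{\mathsf{ICL}}>1-1/n$ with probability at least $1-1/n$.*

For example, take $k=0$, $\sigma=1$, constant $s$ and $n=C\log d$. A single-head softmax transformer of any width, with $d^{1/10}$ layers and $d^{1/10}$-bit scores, is essentially no better than predicting zero. By Theorem 5.3, $O(\log\log d)$ layers with $d$ heads solve the same problem. The upper and lower bounds match in the following sense.

**Corollary 5.5.** *Consider the isotropic model with $\sigma=1$ and $(Cs\log d)^3\le n\le d$. Let $k^\star$ be the least $k$ for which some transformer in $\mathcal T(k,m,b)$, with $mb\le d^{1/5}$, has $\mathcal E_{\mathsf{ICL}}\le1/2$ with probability at least $0.9$. Then*
$$\log_9\frac{c\log d}{\log n}\le k^\star\le\log_2\frac{\log d}{\log n}+3.$$
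*The upper bound is attained with $m,b=O(\log n)$ and $\mathcal E_{\mathsf{ICL}}\lesssim s/n$.*

## 6 Conclusions and Limitations

We determined the excess risk of the preprocess-then-optimize algorithm in the isotropic model, up to logarithms and the oracle term. Each further preprocessing layer halves the exponent of $d/s$ in the required context length. No choice of weights, and no small collection of additional heads, makes the exponent of $d$ decay faster than geometrically in the number of multi-head layers.

Several questions remain. The bases $2$ and $9$ in Corollary 5.5 differ, and we have not optimized $c$. Theorem 5.4 therefore covers more models than the lower bound of CZZ, but a shorter range of $n$. It also requires finite-precision scores outside the $k$ exact layers. Our upper bounds assume diagonal covariance, as in CZZ. Finally, the results concern what transformers can represent, and we do not show that training finds these weights.

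## A Proof for Section 4

### A.1 Proof for Proposition 4.1

Embed the input into $d$ blocks of four rows, block $j$ being $(e_j,e_{d+1},z_j,0)$. In head $j$, let each of $V_j,K_j,Q_j$ have one nonzero row. The fourth row of $V_j$ is $z_j$, the first row of $K_j$ is $e_{d+1}/n$, and the first row of $Q_j$ is $v_j\in\{z_j,e_j\}$.

The head then writes $(z_jMe_{d+1}^\top/n)v_j=u_jv_j$ into the fourth row of block $j$. Take $v_j=z_j$ for a $(c_1,c_2)$-round and $v_j=e_j$ for a readout. The matrix $W_1$ replaces the third row by the required linear combination of the last two rows, and clears the fourth. ∎

### A.2 Proof for Proposition 4.2

Let $G=XA^2X^\top/n$. By induction on $t$,
$$\hat w_t=\frac1nA^2X^\top\alpha_t,\qquad\alpha_t=\eta\sum_{i<t}(I-\eta G)^iy,\qquad y-G\alpha_t=(I-\eta G)^ty.\tag{5}$$
In each single-head layer, let $Q$ keep the rows $z_1,\dots,z_d$ and set the others to zero. Let $K=(\eta/n)Q$. Let $V$ keep only the label row of block 1, with its sign reversed, and let $W_1=I$.

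Put $v=(\eta/n)XA^2x_{n+1}$. The layer maps the label row $(f^\top,g)$ to $(f^\top(I-\eta G),\,g-f^\top v)$. Starting from $(y^\top,0)$, minus the last entry after $t$ layers is
$$\hat y_{n+1}=y^\top\sum_{i<t}(I-\eta G)^iv=\langle\hat w_t,x_{n+1}\rangle.\tag{6}$$
This proves the proposition. ∎

## B Proof of Theorem 5.1

Let $P$ be the orthogonal projection onto the column space of $X_S$, and let $\hat\Sigma_S=X_S^\top X_S/n$.

**Lemma B.1.** *There is an absolute constant $C_0\ge1$ such that, for any fixed $p\ge0$ and $n\ge8C_0^2s\ell$, the following hold together with probability at least $1-\delta$:*

1. *$|\hat r_j-r_j|\le\rho\sqrt{\Sigma_j}$ for all $j$;*
2. *$\nu\sqrt n/2\le\|y\|\le2\nu\sqrt n$ and $\|P\xi\|^2\le C_0n\,\mathcal E_{\mathsf{or}}$;*
3. *$\|\Sigma_S^{-1/2}\hat\Sigma_S\Sigma_S^{-1/2}-I\|\le C_0\sqrt{(s+\ell)/n}\le1/2$;*
4. *$\|X\Sigma^{p/2}\|^2\le C_0(n+\operatorname{tr}\Sigma^{p+1})$.*

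*Proof.* We use standard concentration bounds (Vershynin, 2018). The variable $x_{ij}y_i$ has mean $r_j$ and sub-exponential norm $O(\nu\sqrt{\Sigma_j})$. Bernstein's inequality and a union bound give item 1. Item 2 follows from $\|y\|^2\sim\nu^2\chi^2_n$ and $\|P\xi\|^2\sim\sigma^2\chi_s^2$. Item 3 is the singular value bound for an $n\times s$ Gaussian matrix.

For item 4, Chevet's inequality gives $\mathbb E\|X\Sigma^{p/2}\|\lesssim\sqrt n+\sqrt{\operatorname{tr}\Sigma^{p+1}}$. This norm is a 1-Lipschitz function of the standard Gaussian matrix $X\Sigma^{-1/2}$, so Gaussian concentration applies. ∎

The hypothesis of Theorem 5.1 says that $\rho\le\beta/8$. It implies the hypothesis of Lemma B.1, because $\nu^2\ge\sum_{j\in S}r_j^2/\Sigma_j\ge s\beta^2$. We work on the event of the lemma. The rest of the argument is deterministic, so the dependence of $A$ on the data causes no difficulty.

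### B.1 Bias-variance Decomposition

Write $G=G_S+G_T$, where $G_S=X_SA_S^2X_S^\top/n$ and $G_T=X_TA_T^2X_T^\top/n$. Let $\tau=\eta t$ and $F=(I-\eta G_S)^t$.

**Lemma B.2.** *Let $A$ be any gate with $\eta\|G\|\le1$, $\|G_T\|\le\epsilon$ and $\max_{j\in T}a_j^2\le\epsilon$. Then*
$$\mathcal E(\hat w_t)\lesssim\underbrace{\tfrac1n\|FX_Sw_S^\star\|^2}_{\mathrm{Bias}}+\underbrace{\tfrac1n\|(I-F)\xi\|^2}_{\mathrm{Variance}}+\nu^2\tau^2\epsilon^2,$$
*and $\mathrm{Variance}\lesssim\mathcal E_{\mathsf{or}}$.*

*Proof.* Write $\hat w=\hat w_t$. Both $I-\eta G$ and $I-\eta G_S$ are positive semidefinite contractions. Hence $\|\alpha_t\|\le\tau\|y\|$, and telescoping gives $\|(I-\eta G)^t-F\|\le\tau\epsilon$. By (5),
$$X_S\hat w_S=G_S\alpha_t=y-(I-\eta G)^ty-G_T\alpha_t.$$
Therefore
$$X_S(\hat w_S-w_S^\star)=(I-F)\xi-FX_Sw_S^\star+e,\qquad\|e\|\le2\tau\epsilon\|y\|.$$
By item 3, the risk on $S$ is at most $2/n$ times the squared norm of this vector. Since $\Sigma\preceq I$, the risk on $T$ is at most
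$$\|\hat w_T\|^2\le\max_{j\in T}a_j^2\cdot\alpha_t^\top G_T\alpha_t/n\le\epsilon^2\tau^2\|y\|^2/n.$$
Item 2 now gives the first claim. The second follows from $I-F=(I-F)P$, $\|I-F\|\le1$ and item 2. ∎

### B.2 Final Bound

For $j\in T$ we have $r_j=0$, so item 1 gives $a_j^2\le\rho^{2p}\Sigma_j^p\le\epsilon$. Item 4 then gives $\|G_T\|\le\epsilon$.

By items 1 and 3, the eigenvalues of $A_S\hat\Sigma_SA_S$ lie in $[\lambda_-,\lambda_+]$. Thus
$$\lambda_-P\preceq G_S\preceq\lambda_+P.\tag{7}$$
It follows that $\eta\|G\|\le1$ and $\mathrm{Bias}\le2\nu^2e^{-2\tau\lambda_-}$. Lemma B.2 gives (2).

For the choice in (3), we have $\epsilon\le\lambda_+$, so the step size is admissible. Also $\log(1/\Lambda)\le\tau\lambda_-\le\log(1/\Lambda)+1$. Substituting into (2) gives (3).

Now let $k=1$, so that $|r_j|/2\le|a_j|\le2|r_j|$ on $S$. For $0\le\lambda\le1/\eta$ we have $\lambda(1-\eta\lambda)^{2t}\le1/\tau$ and $(1-(1-\eta\lambda)^t)^2\le\tau\lambda$. The first inequality gives
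$$\mathrm{Bias}\le\|FG_SF\|\,\|A_S^{-1}w_S^\star\|^2\le\frac{4\|w^\star\|^2}{\beta^2\tau}.$$
Bernstein's inequality also gives $|\langle X_j,\xi\rangle|\lesssim\sigma\sqrt{n\ell\,\Sigma_j}$ for all $j$, and we include this in the event of Lemma B.1. The second inequality then gives
$$\mathrm{Variance}\le\frac\tau n\xi^\top G_S\xi=\frac\tau{n^2}\sum_{j\in S}a_j^2\langle X_j,\xi\rangle^2\lesssim\frac{\tau\sigma^2\ell\operatorname{tr}(R\Sigma R)}n.$$
Lemma B.2 gives (4). ∎

## C Proof for Theorem 5.2

Constants in this appendix may depend on $k$.

### C.1 Upper Bound

Here $\beta=s^{-1/2}$, $\lambda_\pm\asymp s^{-p}$ and $\epsilon/\lambda_-\asymp\ell^p\Lambda_k\gtrsim n^{-p}$. If $\epsilon/\lambda_-\le1/2$ and the minimum in (a) is less than $1$, apply (3) with $\Lambda=\epsilon/\lambda_-$. Otherwise the minimum is $\gtrsim1$, and $t=0$ suffices. ∎

### C.2 Lower Bound

We show that the irrelevant features act like a ridge penalty, up to an error that is controlled by the risk itself.

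Condition on $S$, $w^\star$, $X_S$ and $\xi$. Put $u=y/\|y\|$ and $\gamma_j=\langle X_j,u\rangle$ for $j\in T$. The $\gamma_j$ are independent standard Gaussians. For an integer $q\ge1$, let $\mu_q=\mathbb E\gamma_j^{2q}\ge1$ and
$$\Gamma_q=\sum_{j\in T}\gamma_j^{2q}X_jX_j^\top,\qquad\text{so that}\qquad\mathbb E\Gamma_q=|T|\mu_q(I+2q\,uu^\top).$$

**Lemma C.1.** *$\mathbb E\|\Gamma_q-\mathbb E\Gamma_q\|\le C_q(\sqrt{nd}+n\log^qd)$.*

*Proof.* Let $\Pi=I-uu^\top$ and $h_j=\Pi X_j$, which is independent of $\gamma_j$. With $v=\sum_j\gamma_j^{2q+1}h_j$,
$$\Gamma_q-\mathbb E\Gamma_q=\sum_j(\gamma_j^{2q+2}-\mu_{q+1})uu^\top+(uv^\top+vu^\top)+\sum_j(\gamma_j^{2q}-\mu_q)\Pi+\sum_j\gamma_j^{2q}(h_jh_j^\top-\Pi).$$
The norms of the first three terms have second moments $O_q(nd)$. For the last term, condition on the $\gamma_j$ and apply Bernstein's inequality on a $1/4$-net of the sphere of size $9^n$. Its conditional expected norm is at most
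$$C\Big(\big(n\textstyle\sum_j\gamma_j^{4q}\big)^{1/2}+n\max_j\gamma_j^{2q}\Big).$$
Taking expectations finishes the proof. ∎

Apply the lemma with $q=p$ and $q=2p$. Use Markov's inequality, $|T|\ge d/2$ and $d\ge Cn\log^{2p}d$ with $C$ large. With probability at least $0.95$,
$$\|\Gamma_p-\mathbb E\Gamma_p\|\le C'\sqrt{nd}\le d/4,\qquad\Gamma_{2p}\succeq(d/4)I.$$
Intersect this with the event of Lemma B.1 for $\delta=0.05$.

Let $\omega=(\|y\|/n)^{2p}\asymp(\nu^2/n)^p$. For $j\in T$ we have $a_j^2=\omega\gamma_j^{2p}$. Hence
$$G_T=\frac\omega n\Gamma_p=\epsilon_*I+\chi uu^\top+W,\qquad \epsilon_*=\frac\omega n\big(|T|\mu_p-C'\sqrt{nd}\big),$$
where $\chi\ge0$ and $0\preceq W\preceq2C'\omega\sqrt{d/n}\,I$. Note that $\epsilon_*/\lambda_+\asymp\Lambda_k$.

Write $\hat w=\hat w_t$. By (5),
$$\|\hat w_T\|^2=\frac{\omega^2}{n^2}\alpha_t^\top\Gamma_{2p}\alpha_t\ge\frac{\omega^2d}{4n^2}\|\alpha_t\|^2,$$
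and so
$$\|W\|\,\|\alpha_t\|\le4C'\sqrt n\,\|\hat w_T\|.\tag{8}$$

Since $0\preceq\eta G\preceq I$, formula (5) shows that $\langle y,\alpha_i\rangle\ge0$ and $\|\alpha_i\|\le\|\alpha_t\|$ for $i\le t$. Let $N=I-\eta(G_S+\epsilon_*I)$. It commutes with $G_S$, and $N\succeq I-\eta G\succeq0$. The GD recursion reads
$$\alpha_{i+1}=N\alpha_i+\eta(1-c_i)y-\eta W\alpha_i,\qquad c_i=\chi\langle y,\alpha_i\rangle/\|y\|^2\ge0.$$
Unroll it and take the inner product with $G_Sy$. Each $y^\top G_SN^jy$ is nonnegative, so the terms with $c_i$ can be dropped. By (7),
$$\begin{aligned}\langle y,G_S\alpha_t\rangle&\le\eta\sum_{j\ge0}y^\top G_SN^jy+\eta\sum_{j\ge0}\|G_SN^jy\|\,\|W\|\|\alpha_t\|\\&\le\frac{\lambda_+}{\lambda_++\epsilon_*}\|Py\|^2+\frac{\lambda_+}{\lambda_-}\|Py\|\,\|W\|\|\alpha_t\|.\end{aligned}$$
On the other hand, $G_S\alpha_t=X_S\hat w_S$. Hence the left side is at least $\|Py\|^2-\|Py\|\,\|Py-X_S\hat w_S\|$. With (8) and $\lambda_+\asymp\lambda_-$, we get
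$$\frac{\epsilon_*}{\lambda_++\epsilon_*}\|Py\|\le\|Py-X_S\hat w_S\|+C\sqrt n\,\|\hat w_T\|.$$
Substitute $Py=X_Sw_S^\star+P\xi$ and use items 2 and 3 of Lemma B.1. This gives $\min\{1,\Lambda_k\}\lesssim\sqrt{\mathcal E(\hat w)}+\sigma\sqrt{s/n}$, which proves (b). ∎

## D Proof for Theorem 5.3

Work on the event of Lemma B.1 with $p=0$. Choose
$$k_1=\lceil\log_2(32B^2/\beta^2)\rceil,\qquad k_2=\lceil\log_2\log_2(8C_0\kappa d/\Lambda)\rceil,\qquad\epsilon=\Lambda/(4\kappa).$$
The gate uses $k_1+2k_2+2$ layers.

**Lemma D.1.** *Suppose $8\rho\le\beta\le B$ and $\max_j|r_j|\le B$. Then every $a_j$ lies in $[0,1]$, and $a_j\ge3/4$ whenever $|r_j|\ge\beta$. Moreover, $\max_{j\in T}a_j^2\le\epsilon$ and $\|G_T\|\le\epsilon$.*

*Proof.* Call $j$ *large* if $|r_j|\ge\beta$, and let $\theta=\beta^2/(16B^2)$. After the first round, $u_j=\hat r_j^2/(4B^2)\in[0,1]$. This is at least $\theta$ for large $j$, and at most $\theta/16$ on $T$.

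The next $k_1$ rounds apply $u\mapsto1-(1-u)^{2^{k_1}}$, where $2\le2^{k_1}\theta<4$. Afterwards $u_j\ge1-e^{-2}\ge3/4$ for large $j$, and $u_j\le1/4$ on $T$.

Each pair of rounds applies $\psi(u)=1-(1-u^2)^2$. This map preserves $[0,1]$ and $[3/4,1]$, and satisfies $2\psi(u)\le(2u)^2$. The readout sets $a_j=u_j$, so on $T$ we have $a_j\le2^{-2^{k_2}}\le\epsilon/(2C_0d)$. Finally, item 4 gives $\|X\|^2/n\le2C_0d$, so $\|G_T\|\le\epsilon$. ∎

**Proof of (a).** By Lemma D.1 and item 3, (7) holds with $\lambda_-=1/(4\kappa)$ and $\lambda_+=2$. Also $\epsilon/\lambda_-=\Lambda$. The derivation of (3) from Lemma B.2 and (7) applies unchanged, and $\Lambda^2\log^2(1/\Lambda)\lesssim\Lambda$. ∎

**Proof of (b).** Take $B=\kappa=1$, $\Lambda=1/n$, $\eta=1/4$, $t=\lceil8\log n\rceil$ and $\beta=8C_0\sqrt{(1+\sigma^2)\ell/n}$. Lemmas D.1 and B.2 apply. The variance and the last term of Lemma B.2 are $O((1+\sigma^2)s\ell/n)$, so only the bias remains.

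Let $v$ keep the entries of $w_S^\star$ of magnitude at least $\beta$, and set the others to zero. Then $\|FX_S(w_S^\star-v)\|^2/n\le2s\beta^2$.

Put $D=I-\eta A_S^2$, so that $\|D^iv\|\le(7/8)^i$. We have $(I-\eta G_S)X_S-X_SD=\eta X_SA_S^2(I-\hat\Sigma_S)$. Telescoping gives
$$FX_Sv=X_SD^tv+\eta\sum_{i<t}(I-\eta G_S)^{t-1-i}X_SA_S^2(I-\hat\Sigma_S)D^iv.$$
Hence $\|FX_Sv\|\le\sqrt{2n}\,\big((7/8)^t+2\|I-\hat\Sigma_S\|\big)$. By item 3, $\mathrm{Bias}\lesssim s\beta^2+(s+\ell)/n$, as required. ∎

## E Proof for Theorem 5.4 and Corollary 5.5

In the number-on-the-forehead model, $J$ players share a matrix $Z\in\{0,1\}^{J\times N}$. Player $i$ sees every row except row $i$. The players have public randomness and communicate by broadcasting bits. We use three published results.

- **(F1)** Deciding with error at most $1/3$ whether $Z$ has an all-ones column requires $\Omega(\sqrt N/(J2^J))$ bits (Sherstov, 2014).
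- **(F2)** For any real polynomial $f$ of degree at most $J-1$, the players can decide whether $f(Z)>0$, with error at most $1/3$, using $(J\log(2N))^{O(1)}$ bits. No bound on the coefficients is needed (Nisan, 1993; see also Viola, 2015).
- **(F3)** For $0<\vartheta\le1/3$, some polynomial of degree $O(\sqrt{J\log(1/\vartheta)})$ is within $\vartheta$ of the AND function at every point of $\{0,1\}^J$ (Buhrman et al., 1999).

Divide the polynomial in (F3) by its value at the all-ones vector, and square it. This gives a polynomial $\theta$ with
$$\theta(\mathbf 1)=1,\qquad0\le\theta(z)\le\vartheta\ \text{ for Boolean }z\ne\mathbf 1,\qquad\deg\theta\lesssim\sqrt{J\log(1/\vartheta)}.\tag{9}$$

Suppose that a transformer violates Theorem 5.4. We turn it into a protocol that contradicts (F1). Since $n\ge2$, constant factors can be absorbed into powers $n^C$. No constant $C$ below depends on $c$.

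### E.1 From Transformers to Polynomial Tests

**Lemma E.1.** *For every $a\in\mathbb R$, the bit $\mathbf 1\{\hat y_{n+1}>a\}$ is determined by at most $mb(n+1)^2+1$ adaptive tests of the form $f(E)>0$, where $f$ is a polynomial of degree at most $D=2\cdot3^k$.*

*Proof.* Process the layers in order and maintain the following invariant. On the inputs consistent with the answers so far, the hidden state equals a known polynomial in $E$ of degree at most $3^j$, where $j$ is the number of exact layers passed.

An exact layer is cubic in $H$, so it preserves the invariant with no tests. In a $b$-bit head, each of the $(n+1)^2$ scores has degree at most $D$. The level sets of $\mathsf{rd}_i$ are intervals, so binary search finds a rounded score with $b$ tests. Once these are known, $\Psi_i(\cdot)$ is a known constant matrix. The layer is then linear in $H$ and does not raise the degree. One last test compares the output with $a$. ∎

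An MLP unit whose pre-activation is rounded to $b$ bits can be handled in the same way, with $b(n+1)$ tests. Theorem 5.4 therefore also allows such units if they are counted in $m$. The constructions of Bai et al. and Liu et al. use at least $d$ units per layer.

### E.2 From Learning to Testing

Consider data sets with $n+2$ examples. Let $\mathbb P_1$ be their law in the isotropic model. Let $\mathbb P_0$ be the law under which the features are standard Gaussian and the labels are independent $\mathsf N(0,\nu^2)$ variables, independent of the features. Let $\hat y_{n+1},\hat y_{n+2}$ be the predictions from two separate runs, each with the first $n$ examples as context.

**Lemma E.2.** *There are $a,a'\in\mathbb R$ and $\zeta=n^{-C}$ such that*
$$\Phi=\prod_{i=n+1}^{n+2}\mathbf 1\{\hat y_i>a\}\big(\mathbf 1\{y_i>a'\}-\mathbb P(y_i>a')\big)\in[-1,1]$$
*satisfies $\mathbb E_0\Phi=0$ and $\mathbb E_1\Phi\ge\zeta$.*

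*Proof.* The first claim follows from independence. Under $\mathbb P_1$, condition on $w^\star$ and the context, and let
$$h(a,a')=\mathrm{Cov}\big(\mathbf 1\{\hat y_{n+1}>a\},\mathbf 1\{y_{n+1}>a'\}\big).$$
The two query examples are conditionally independent, with $\mathsf N(0,\nu^2)$ labels. Thus $\mathbb E_1\Phi=\mathbb E\,h(a,a')^2$.

By assumption, the event $\mathcal E_{\mathsf{ICL}}\le1-1/n$ has probability greater than $1/n$. On this event, the conditional moments satisfy
$$2\,\mathbb E[\hat y_{n+1}y_{n+1}]\ge1/n+\mathbb E\hat y_{n+1}^2.$$
Cauchy–Schwarz gives $\mathbb E\hat y_{n+1}^2\le4\nu^2$. Hoeffding's covariance identity gives $\iint h\,da\,da'=\mathrm{Cov}(\hat y_{n+1},y_{n+1})\ge1/(2n)$.

The covariance of two indicators is at most, in absolute value, the probability of either event or of its complement. So on the same event,
$$|h|^{3/4}\le g(a,a'):=\min\{1,4\nu^2/a^2\}^{5/8}\,\big(e^{-a'^2/(2\nu^2)}\big)^{1/8}.$$
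The function $g$ is deterministic, and $\iint g\lesssim\nu^2\le n$. By Jensen's inequality,
$$\frac1{2n^2}\le\iint g\;\mathbb E|h|^{1/4}\le Cn\,\sup_{a,a'}\big(\mathbb E\,h(a,a')^2\big)^{1/8}.$$
This proves the second claim. ∎

### E.3 Embedding Disjointness into Regression Data

Set $\vartheta=\zeta/(40n^2)$ and $N=\lfloor\zeta\sqrt d/(40s)\rfloor$. For small $c$ we have $N\ge\sqrt d/n^C\ge2$ and $s\le d/2$. By (9), we can choose $J\lesssim9^k\log n$ such that
$$D\cdot\deg\theta\le J-1.\tag{10}$$

Given $Z$, let $\theta_j$ be the value of $\theta$ on its $j$-th column. The players draw the following objects independently, using public randomness:

- standard Gaussian vectors $u_1,\dots,u_s,g_1,\dots,g_d\in\mathbb R^{n+2}$;
- uniform signs $\varepsilon_1,\dots,\varepsilon_s$ and noise $\xi\sim\mathsf N(0,\sigma^2I_{n+2})$;
- a uniformly random injection $\pi:[s]\times[N]\to[d]$.

Define a data set by
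$$y=\frac1{\sqrt s}\sum_{i=1}^s\varepsilon_iu_i+\xi,\qquad X_{\pi(i,j)}=(1-\theta_j)g_{\pi(i,j)}+\theta_ju_i,$$
and $X_l=g_l$ for $l$ outside the image of $\pi$. The labels are public. The players do not know $X$, but each entry of $X$ is a public polynomial in $Z$ of degree at most $\deg\theta$.

**Lemma E.3.** *If $Z$ has exactly $r\in\{0,1\}$ all-ones columns, then the law of $(X,y)$ is within $\zeta/20$ of $\mathbb P_r$ in total variation.*

*Proof.* Replacing every $\theta_j\le\vartheta$ by zero gives exactly $\mathbb P_r$. We bound the effect of this replacement.

Condition on the $u_i$, the signs and the noise. If $r=1$, condition also on the $s$ positions assigned to the all-ones column. These positions hold the vectors $u_i$ in both versions. By Markov's inequality, $\sum_i\|u_i\|^2\le40s(n+2)/\zeta$ except with probability $\zeta/40$. Assume that this holds.

There remain $d'\ge d/2$ columns. After the replacement, they are independent standard Gaussians. Before it, $N'\le sN$ of them, placed by a uniformly random injection, have laws $\mathsf N(\theta_ju_i,v_jI)$ with $v_j=(1-\theta_j)^2$. Let $L$ be the density of such a law with respect to $\mathsf N(0,I)$. A Gaussian integral gives
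$$\mathbb EL^2=\big(v_j(2-v_j)\big)^{-(n+2)/2}\exp\Big(\frac{\theta_j^2\|u_i\|^2}{2-v_j}\Big)\le(1-4\vartheta^2)^{-(n+2)/2}e^{\vartheta^2\|u_i\|^2}\le2.$$

We finish with the usual second moment computation for sparse mixtures. Let $I,I'$ be the images of two independent placements. In the product of their likelihood ratios, a column outside $I\cap I'$ contributes a factor of mean $1$. A column in $I\cap I'$ contributes a factor of mean at most $2$, by Cauchy–Schwarz. Hence the $\chi^2$ divergence between the two versions satisfies
$$1+\chi^2\le\mathbb E\,2^{|I\cap I'|}=\mathbb E\sum_{U\subseteq I}\mathbb P(U\subseteq I')\le\Big(1+\frac{N'}{d'}\Big)^{N'}\le e^{2s^2N^2/d}\le e^{\zeta^2/800}.$$
The conditional total variation distance is at most $\frac12\sqrt{\chi^2}\le\zeta/40$. Adding the excluded event proves the lemma. ∎

### E.4 Final Bound

By Lemmas E.2 and E.3, the mean of $\Phi$ is at most $\zeta/10$ if $Z$ has no all-ones column. It is at least $9\zeta/10$ if $Z$ has exactly one. The average of $O(\zeta^{-2})$ independent copies distinguishes these cases with error at most $1/10$.

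By Lemma E.1, computing all the copies takes at most $n^Cd^{1/5}$ tests. By (10), each test is a polynomial of degree at most $J-1$ in $Z$, and its coefficients are known to all players. Apply (F2) to each test, taking the majority of $O(\log d)$ runs so that all answers are correct with probability at least $0.9$. This distinguishes the two cases with $d^{1/5}(nJ\log d)^C$ bits.

To allow several all-ones columns, we use random isolation (Valiant and Vazirani, 1986). For each $i=0,\dots,\lceil\log_2N\rceil$, keep every column independently with probability $2^{-i}$ and set the others to zero. If there are $r\ge1$ all-ones columns and $2^{i-1}<r\le2^i$, then exactly one survives with probability $r2^{-i}(1-2^{-i})^{r-1}\ge1/(2e)$. If there are none, none is created.

Repeat this a constant number of times. Run the protocol above on each resulting matrix, with its error reduced to $1/(C\log(2N))$, and accept if any run accepts. This solves the problem in (F1) at an extra cost factor $O(\log^2d)$.

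Now (F1) gives
$$\frac{d^{1/4}}{n^CJ2^J}\le d^{1/5}(nJ\log d)^C.$$
Since $J\lesssim9^k\log n$ and $n\le d^{c/9^k}$, it follows that
$$d^{1/20}\le n^{C9^k}(\log d)^C\le d^{Cc}(\log d)^C.$$
The hypotheses force $d\ge2^{1/c}$, so this is false when $c$ is small enough. Theorem 5.4 follows. ∎

### E.5 Proof for Corollary 5.5

The lower bound on $k^\star$ is immediate from Theorem 5.4.

For the upper bound, use the power gate with the least $k$ such that $p=2^k-1\ge3\log d/\log n$. Then $2^k\le8\log d/\log n$. Take $\delta=0.1$. The assumption on $n$ gives $\rho\sqrt s\le n^{-1/3}\le1/(C\log d)$. Therefore
$$\frac{\lambda_+}{\lambda_-}=4\Big(\frac{1+\rho\sqrt s}{1-\rho\sqrt s}\Big)^{2p}\lesssim1,\qquad\frac\epsilon{\lambda_-}\lesssim\frac dn\,n^{-2p/3}\le\frac1{nd}.$$
Since $d$ is large, (3) applies with $\Lambda=1/n$. It gives risk $O(s/n)$ with $t=O(\log n)$ single-head layers.

It remains to round the scores in these $t$ layers. Round to the nearest point of $\Delta\mathbb Z\cap[-1/\Delta,1/\Delta]$, where $\Delta=n^{-3}$. This uses $b=O(\log n)$ bits and changes a number $z$ by at most $\Delta(1+z^2)$.

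In every such layer, the unmasked scores are the entries of $\eta G$ and $v$ in (6). Since $\eta\|G\|\le1$, rounding changes $\eta G$ by at most $2n\Delta$ in operator norm. Also $\eta\|A\|^2\le1$, so given the context, each entry of $v$ is a centered Gaussian of variance at most $1/n$. Thus $\mathbb E\|v\|^2\le1$, and rounding changes $v$ by $O(\sqrt n\,\Delta)$ in $L^2$.

Telescoping the matrix powers in (6), the prediction changes in $L^2$ by at most
$$Ct\,\|y\|\,(tn\Delta+\sqrt n\,\Delta)\lesssim t^2n^{-3/2}\lesssim1/n.$$
The rounded transformer still has $\mathcal E_{\mathsf{ICL}}\lesssim s/n$. When the constant in the hypothesis is large, this risk is at most $1/2$, and $mb=O(\log^2n)$ is at most $d^{1/5}$. ∎
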